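# ONLINE CONTROL OF SMART-GRID POWERED MIMO DOWNLINKS: AN o(1/C) GAP TO OFFLINE SCHEDULING FOR BOUNDED I.I.D. INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Long-run throughput is maximized for a multi-input multi-output (MIMO) downlink that harvests energy, trades with the grid under an average cost budget, and has a battery of capacity $C$. For bounded i.i.d. inputs, Chen, Chen, Wang and Giannakis bounded the gap between online and offline scheduling by $O(1/C)$, using a relaxation whose own error can be of that order. Here the relaxation is replaced by an exact formula for the offline optimum. Provided that the budget can be met causally, a controller that is given no statistics has gap $o(1/C)$ for every bounded i.i.d. law. For almost every budget, the gap integrated over capacities up to $N$ is $o(\log\log N)$, rather than $O(\log N)$. No causal policy improves either bound for all such laws. Under local regularity conditions, the gap decays as $C^{-2}$ or $C^{-3/2}$, with exact constants. The upper bounds extend, with modified exponents, to stationary ergodic inputs obeying a moment condition.

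*Index Terms*— MIMO broadcast channels, smart grids, energy storage, offline benchmark, stochastic optimization.

## 1. INTRODUCTION

A battery lets a base station (BS) move energy from cheap slots to expensive ones. An offline scheduler does this knowing all future channels, harvests and prices, whereas an online controller knows only the past. Chen et al. [1] proved that, for bounded i.i.d. inputs, their stochastic subgradient based online control (SGOC) loses at most $\underline\mu M$ against offline scheduling. This quantity is of order $1/C$.

Bounds of this order are typical of Lyapunov methods [2, 3, 4]. Faster decay is known in related models under additional structure, such as a polyhedral dual function [3, 5] or a smooth utility [6]. These analyses compare the controller with a relaxation that has no capacity limit. For some laws even the offline scheduler falls short of the relaxation by order $1/C$, so this comparison cannot give a better general rate. Recent regret bounds for storage [7] use a restricted policy class as the benchmark instead.

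The closest work is that of Anunrojwong, Kumar and Kumar [8]. They study linear trading against hindsight, with a known i.i.d. price law and a capacity proportional to the horizon $T$. They obtain regret exponents, up to logarithms, for atomic and power-law families, and they observe that some forced trades are common to online and offline policies. For Brownian motion in a strip, the online and offline quadratic costs were found in [9] and [10].

The present paper compares online control directly with offline scheduling *with the same battery*. Assume that the inputs are bounded and that the budget can be met causally.

- For every i.i.d. law the gap is $o(1/C)$. For almost every budget, its integral up to $N$ is $o(\log\log N)$. Analogues hold under a moment condition that allows Markov and long-range dependent inputs (Theorem 1).
- For locally regular i.i.d. laws, the leading term of the gap is found exactly (Theorem 2). Its exponents correspond to those of [8] under $T=C^2$, and the constants of [9, 10] reappear in the $C^{-2}$ case.
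- Both general i.i.d. bounds are the best possible, even for policies that know the law (Theorem 3).

Several ideas are borrowed. The use of truncated variation at each price level follows [10]. The integral in Lemma 6 comes from Brownian drift control [11]. Safety zones with a small drift appear in [6], and averaging over capacities is in the spirit of loose competitiveness [12]. The controller combines universal decision schemes [13], online gradient ascent [14] and history-based parametrization [7].

Section 2 sets up the model, and Section 3 contains the controller and all proofs. Section 4 evaluates two examples, and Section 5 concludes.

## 2. SYSTEM MODELING

The model is that of [1]. The input of slot $t$ is $\xi_t=(\mathcal H_t,E_t,\alpha_t,\beta_t)$. It consists of the channel matrices, the harvested energy, and the buying and selling prices.

### 2.1. MIMO Downlink Channels

Let $R_t(p)$ be the largest weighted sum rate in the broadcast capacity region of $\mathcal H_t$ with transmit power $p\in[0,\bar p]$. This function is concave and increasing, with $R_t(0)=0$. Covariance matrices attaining it follow from a convex program and uplink-downlink duality [1, Lemma 1 and Sec. 3.3]. As in [1], we assume $R_t'(0)\le R'(0)<\infty$.

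### 2.2. Smart Grid Operations

Let $C=C^{\max}-C^{\min}$, and let $x_t$ be the charge above $C^{\min}$. The battery obeys

$$x_{t+1}=x_t+b_t\in[0,C],\qquad b_t\in\mathcal B:=[P_b^{\min},P_b^{\max}],\tag{1}$$

where $P_b^{\min}<0<P_b^{\max}$. With circuit power $P_c$, the net purchase is $z=P_c+p+b-E_t$. The spending in excess of the budget is

$$g_t(p,b)=\alpha_tz^+-\beta_t(-z)^+-G^{\max}.$$

We assume $0\le E_t\le E^{\max}$ and $0<\beta^{\min}\le\beta_t<\alpha_t\le\alpha^{\max}$. The units of energy, money and rate are chosen so that

$$\max\{P_b^{\max},-P_b^{\min}\}=1,\qquad \alpha^{\max}=1,\qquad R'(0)=\beta^{\min}.$$

Logarithms are natural, and $\Pi_I$ denotes projection onto an interval $I$.

## 3. DYNAMIC RESOURCE ALLOCATION

A schedule is *feasible* if it obeys (1) and $\limsup_T T^{-1}\sum_{t<T}g_t(p_t,b_t)\le0$ almost surely (a.s.). Its throughput is $\mathbb E\limsup_T T^{-1}\sum_{t<T}R_t(p_t)$.

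Let $R^*(C)$ be the supremum of the throughput over all feasible schedules. Let $R^{\rm on}(C)$ be the supremum over causal ones, which may depend on the input law. The quantity of interest is

$$\Gamma(C):=R^*(C)-R^{\rm on}(C).$$

The following assumption is in force throughout.

**(A1)** The process $(\xi_t)_{t\in\mathbb Z}$ is stationary and ergodic, and it obeys the bounds of Section 2. A feasible causal schedule exists at some capacity $C_0$, and $C\ge C_0$.

### 3.1. Reformulation and Relaxation

For a budget multiplier $\lambda\ge0$ and $b\in\mathbb R$, put

$$\phi_t(\lambda,b)=\max_{0\le p\le\bar p}\,[R_t(p)-\lambda g_t(p,b)].$$

This function is convex in $\lambda$. In $b$ it is concave, nonincreasing and $\lambda$-Lipschitz.

Let $\mathcal F_t^{\rm on}=\sigma(\xi_s:s\le t)$ and $\mathcal F_t^{\rm off}=\sigma(\xi_s:s\in\mathbb Z)$. For $\circ\in\{{\rm on},{\rm off}\}$, define

$$U_n^\circ(\lambda)=\sup\mathbb E\sum_{t<n}\phi_t(\lambda,b_t),\qquad D^\circ(\lambda)=\lim_n\frac{U_n^\circ(\lambda)}n=\inf_n\frac{U_n^\circ(\lambda)}n.$$

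The supremum is over paths obeying (1), with free initial state, in which $x_t$ is $\mathcal F^\circ_{t-1}$-measurable. The limit exists by subadditivity.

Assumption (A1) gives $D^{\rm off}\ge D^{\rm on}\ge0$. For $\lambda\ge1$ the power $p=0$ is optimal, so $D^\circ(\lambda)=\lambda D^\circ(1)$. Hence $D^\circ$ has a minimizer $\lambda^\circ\in[0,1]$.

Now fix $\lambda\in[0,1]$, omitting it from the notation where possible. For a price $u$ of stored energy, let the *response* $y_t(u)$ be the largest maximizer of $\phi_t(b)+ub$ on $\mathcal B$. Set

$$d(u)=\mathbb E\max_{b\in\mathcal B}[\phi_0(b)+ub],\qquad m(u)=\mathbb Ey_0(u).$$

The response is nondecreasing in $u$. It equals $P_b^{\min}$ for $u<0$ and $P_b^{\max}$ for $u\ge1$. The drift $m$ is the right derivative of the convex function $d$.

Let $u^*\in[0,1]$ minimize $d$. The relaxed dual value is $\tilde D(\lambda)=d(u^*)$, and the losses relative to it are $\epsilon^\circ=\tilde D-D^\circ$.

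Some fixed convex combination $y_t^*$ of the smallest and largest maximizers at $u^*$ has mean zero. Put $\sigma^2=\mathbb E(y_0^*)^2$. Monotonicity gives

$$\mathbb E|y_0(u)-y_0^*|=|m(u)|.\tag{2}$$

**Lemma 1** *If $\lambda,\lambda'\in[0,1]$ and $\eta=|\lambda-\lambda'|$, then*

$$y_t(\lambda',u-\eta)\le y_t(\lambda,u)\le y_t(\lambda',u+\eta).$$

*Consequently, for every interval $J$,*

$$|\{u:m(\lambda,u)\in J\}|\le|\{u:m(\lambda',u)\in J\}|+2\eta.\tag{3}$$

*Proof.* Exchanging a maximum and a minimum gives

$$\phi_t(\lambda,b)=\lambda G^{\max}+\min_{\nu\in[\lambda\beta_t,\lambda\alpha_t]}\Big\{\max_p[R_t(p)-\nu p]-\nu(P_c+b-E_t)\Big\}.$$

The expression in braces is convex in $\nu$ and does not involve $\lambda$. A minimizer $\nu$ is therefore obtained by projecting a fixed minimizer over $[0,1]$ onto $[\lambda\beta_t,\lambda\alpha_t]$. Moreover, $-\nu$ is a supergradient in $b$. Thus $\phi_t(\lambda,\cdot)-\phi_t(\lambda',\cdot)$ is $\eta$-Lipschitz, which proves the first claim.

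If $m(\lambda,\cdot)\in J$ on $[u_1,u_2]$, it follows that $m(\lambda',\cdot)\in J$ on $[u_1+\eta,u_2-\eta]$. This proves (3). ∎

The next two assumptions are used only where stated.

**(A2)** There are $H\in[1/2,1)$, $q>1/H$ and $\varsigma<\infty$ such that, for all $\lambda\in[0,1]$, $u$ and $n$,

$$\Big\|\sum_{t<n}\big(y_t(\lambda,u)-m(\lambda,u)\big)\Big\|_{L^q}\le\varsigma n^H.$$

We write $\gamma=(1-H)/H$, and $\lesssim$ hides constants depending only on $H,q,\varsigma$. The bound passes to smallest maximizers by taking limits, and then to fixed convex combinations.

**Every i.i.d. law satisfies (A2) with $H=1/2$, $\gamma=1$ and any $q>2$**, by Hoeffding's inequality. So does every stationary irreducible finite-state Markov input. A function of a scalar stationary Gaussian process with correlations $O(n^{2H-2})$, $H>1/2$, satisfies (A2) with $q=2$, by Gebelein's maximal correlation inequality.

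Let $[u_-(\lambda),u_+(\lambda)]$ be the set of minimizers of $d$, and let $W(\lambda)$ be its length.

**(A3)** The function $\tilde D$ has a unique minimizer $\lambda^*$ on $[0,1]$, $\sigma(\lambda^*)>0$, and

$$\frac{|m(\lambda,u_\pm(\lambda)\pm s)|}{s}\to h_\pm\in(0,\infty)\quad\text{as }(\lambda,s)\to(\lambda^*,0^+).$$

### 3.2. Price-Level Approach

For $b>y_t^*$, the loss in $\phi_t(b)+u^*b$ is $\int_{y_t^*}^b(-\phi_t'(a)-u^*)\,da$. Integrating by levels, and treating $b<y_t^*$ symmetrically, we obtain for every $b\in\mathcal B$

$$\phi_t(y_t^*)+u^*y_t^*-\phi_t(b)-u^*b=\int_{u^*}^1(b-y_t(u))^+du+\int_0^{u^*}(y_t(u)-b)^+du.\tag{4}$$

Along a battery path, the terms $u^*b_t$ sum to $O(C)$. The long-run loss is thus the integral, over price levels, of the deviations in (4).

For a sequence $y$, write $y(I)=\sum_{t\in I}y_t$ and define the truncated variation

$$\mathcal L_T(y,c)=\max\sum_i(-y(I_i)-c).$$

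The maximum is over all families, possibly empty, of disjoint intervals in $\{0,\dots,T-1\}$. For bounded stationary $y$, the limit $L(y,c)=\lim_T\mathbb E\mathcal L_T(y,c)/T$ exists by superadditivity. It is convex and nonincreasing in $c$, and for jointly stationary $y,y'$,

$$|L(y,c)-L(y',c)|\le\mathbb E|y_0-y_0'|.\tag{5}$$

Given a path in $[0,C]$, call slot $t$ *raised* if $b_t>y_t$ and *lowered* if $b_t<y_t$.

**Lemma 2** *(a) Every path in $[0,C]$ satisfies $\sum_{t<T}(b_t-y_t)^+\ge\mathcal L_T(y,C)$.*

*(b) Let $0\le a\le a+c\le C$. If $x_{t+1}\le a$ in raised slots and $x_{t+1}\ge a+c$ in lowered slots, then $\sum_{t<T}(b_t-y_t)^+\le\mathcal L_T(y,c)+C$.*

*(c) The offline loss is exactly*

$$\epsilon^{\rm off}=\int_{u^*}^1L(y(u),C)\,du+\int_0^{u^*}L(-y(u),C)\,du.\tag{6}$$

*Proof.* (a) On each interval $I$ we have $\sum_I(b_t-y_t)\ge-C-y(I)$.

(b) A *run* is a maximal set of raised slots with no lowered slot between them. For each run, let $I$ extend from just after the preceding lowered slot to the end of the run. Then $\sum_I(b_t-y_t)^+=b(I)-y(I)\le-c-y(I)$. These intervals are disjoint. A run with no preceding lowered slot costs at most $C$ more.

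(c) The lower bound follows from (4), part (a) and its mirror image. For the upper bound, take a path maximizing $\sum_{t<T}\phi_t(b_t)$, fix $u$, and let $y=y(u)$.

Between a lowered slot $s$ and a later raised slot $t$, the battery must become full. Otherwise we could increase $b_s$ and decrease $b_t$ by the same small amount. This would be a strict improvement, because $\phi_s(b)+ub$ is nondecreasing below $y_s$, while $\phi_t(b)+ub$ is strictly decreasing above $y_t$. In the same way, the battery becomes empty between a raised slot and a later lowered slot.

Each run other than the first and last therefore lies in an interval $I$ that starts full, ends empty and contains no lowered slot. On it, $\sum_I(b_t-y_t)^+=-C-y(I)$. Hence $\sum_{t<T}(b_t-y_t)^+\le\mathcal L_T(y,C)+2C$. The mirror image also holds, and the same path serves for all $u$. Now apply (4) and dominated convergence. ∎

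**Lemma 3** *Let $y$ be stationary, with $|y_t|\le1$ and mean $m\ge0$, and let $c\ge1$.*

*(a) If $y$ obeys the moment bound of (A2), then $L(y,c)\lesssim c^{-\gamma}$. If also $m>0$, then $L(y,c)\lesssim c^{-\gamma}(mc^\gamma)^{1-qH}$.*

*(b) If $y$ is i.i.d. and $m=0$, then $\mathbb Ey_0^2/(2c+2)\le L(y,c)\le\mathbb Ey_0^2/(2c)$.*

*(c) If $y$ is i.i.d. and $m>0$, let $\rho>0$ solve $\mathbb Ee^{-\rho y_0}=1$, with $\rho=\infty$ if $y_0\ge0$ a.s. Then $\rho\ge m$ and*

$$\frac m{e^{\rho(c+2)}-1}\le L(y,c)\le\frac m{e^{\rho c}-1}.$$

*Proof.* (a) Put $S(I)=y(I)-m|I|$, and divide time into blocks of length $n$. A subinterval of a block is a disjoint union of at most two dyadic intervals of each length. By Minkowski's inequality and $qH>1$,

$$\Big\|\max\Big(\sum_i|S(J_i)|^q\Big)^{1/q}\Big\|_{L^q}\le2\sum_{2^j\le n}(n2^{-j})^{1/q}\varsigma2^{jH}\lesssim n^H,$$

where the maximum is over disjoint subintervals $J_i$ of one block.

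Any interval $I$ consists of full blocks $B$ and at most two further pieces $J$. Therefore

$$-y(I)-c\le\sum_B(|S(B)|-mn)^++\sum_J(|S(J)|-c/2)^+.$$

Using $(s-a)^+\le s^qa^{1-q}$, we get

$$nL(y,c)\lesssim\mathbb E(|S(B)|-mn)^++c^{1-q}n^{qH}.$$

Take $n=\lceil c^{1/H}\rceil$ for the first claim and $n=\lceil c/m\rceil$ for the second.

(b) Let $x_{t+1}=\Pi_{[0,c]}(x_t+y_t)$, with underflow $U_t\in[0,1]$ and overflow $O_t\in[0,1]$. By Lemma 2(a) and (b), their long-run means are $L$ and $L+m$. When $m=0$, telescoping $\mathbb E[x_t(c-x_t)]$ shows that $U_t(c+U_t)+O_t(c+O_t)$ has long-run mean $\mathbb Ey_0^2$. This gives the claim.

(c) If $\rho=\infty$, then $L=0$. Otherwise, telescoping $\mathbb Ee^{-\rho x_t}$ shows that $e^{\rho U_t}-1-e^{-\rho c}(1-e^{-\rho O_t})$ has long-run mean zero. Thus

$$e^{-\rho(c+2)}(L+m)\le L\le e^{-\rho c}(L+m).$$

Finally, $\mathbb Ee^{-ry_0}\le1-rm+r^2<1$ for $0<r<m$, so $\rho\ge m$. ∎

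### 3.3. Kernel Subgradient Online Control

The controller learns a target charge as a function of past inputs. Regard the inputs as real vectors, and let $\Phi_r$ be the feature map of the kernel $e^{-\|v-v'\|^2}$ on strings of $r+1$ inputs. In the direct sum of the feature spaces, define

$$\Psi_t=\big(2^{-(r+1)/2}\,\Phi_r(\xi_{t-r},\dots,\xi_t)\,1\{r\le t\}\big)_{r\ge0},$$

so that $\|\Psi_t\|\le1$ and $\Psi_{-1}=0$. Put

$$\operatorname{pen}(s,s')=2\operatorname{dist}(s'-s,\mathcal B)+\operatorname{dist}(s,[0,C])+\operatorname{dist}(s',[0,C]),$$

$$F_t(\lambda,s,s')=\phi_t(\lambda,s'-s)-2\operatorname{pen}(s,s'),$$

$$f_t(\lambda,\theta)=F_t\big(\lambda,\langle\theta,\Psi_{t-1}\rangle,\langle\theta,\Psi_t\rangle\big).$$

For $\lambda\in[0,2]$, the function $f_t$ is concave and uniformly Lipschitz in $\theta$.

**KSOC:** Use successive epochs of lengths $n=1,2,4,\dots$. Start each epoch with $\theta=0$, $\lambda=0$ and $\mu=n^{-1/2}$. In slot $t$, observe $\xi_t$ and perform three steps.

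*Energy management.* Set $s_{t+1}=\langle\theta_t,\Psi_t\rangle$ and $b_t=\Pi_{\mathcal B}(\Pi_{[0,C]}s_{t+1}-x_t)$. Choose $p_t$ attaining $\phi_t(\lambda_t,b_t)$, and trade the balance with the grid.

*Broadcast schedule.* Transmit with covariance matrices attaining $R_t(p_t)$.

*Updates.* With $\nabla_\theta$ denoting a supergradient, set

$$\lambda_{t+1}=\Pi_{[0,2]}\big(\lambda_t+\mu g_t(p_t,b_t)\big),\qquad\theta_{t+1}=\theta_t+\mu\nabla_\theta f_t(\lambda_t,\theta_t).$$

Constraint (1) holds by construction. Each $\theta_t$ is a combination of past features, so it can be handled through kernel evaluations.

**Lemma 4** *KSOC is feasible, and its average throughput converges a.s. to $R^{\rm on}(C)=D^{\rm on}(\lambda^{\rm on})$. Also, $R^*(C)=D^{\rm off}(\lambda^{\rm off})$.*

*Proof.* We first treat the causal case and drop the superscript. Let $\tau$ be the time shift, and let $\bar R_T$ and $\bar g_T$ denote time averages.

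*Step 1: converse.* Fix $n$ and $\lambda$. Let $Y$ be the essential supremum of $\mathbb E[\sum_{j<n}\phi_j(\lambda,b_j)\mid\mathcal F_{-1}]$ over the paths defining $U_n$. Paths can be pasted on $\mathcal F_{-1}$-events, so $\mathbb EY=U_n$.

For any causal schedule, conditioned on its private randomness, $J_t=\sum_{j<n}\phi_{t+j}(\lambda,b_{t+j})$ satisfies $\mathbb E[J_t\mid\mathcal F_{t-1}]\le Y\circ\tau^t$. Along each residue class modulo $n$, the variables $J_t-\mathbb E[J_t\mid\mathcal F_{t-1}]$ are bounded martingale differences. Apply the martingale strong law and the ergodic theorem, and let $n\to\infty$. This gives

$$\limsup_T(\bar R_T-\lambda\bar g_T)\le D(\lambda)\quad\text{a.s.}\tag{7}$$

*Step 2: a pathwise bound.* Within an epoch, take the initial target to be $0$. Put $\bar s_t=\Pi_{[0,C]}s_t$, $a_t=\bar s_{t+1}-\bar s_t$ and $e_t=\bar s_t-x_t$. Then $b_t=\Pi_{\mathcal B}(a_t+e_t)$ and $e_{t+1}=a_t+e_t-b_t$. Both $\Pi_{\mathcal B}$ and $\mathrm{id}-\Pi_{\mathcal B}$ are nondecreasing, so

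$$|b_t-\Pi_{\mathcal B}a_t|+|e_{t+1}-(a_t-\Pi_{\mathcal B}a_t)|=|e_t|.$$

Hence $|b_t-a_t|+|e_{t+1}|\le|e_t|+2\operatorname{dist}(a_t,\mathcal B)$. The number $a_t$ lies between $0$ and $s_{t+1}-s_t$. Summing over any initial part of the epoch therefore gives

$$\sum|b_t-(s_{t+1}-s_t)|\le C+\sum\operatorname{pen}(s_t,s_{t+1}).$$

Since $|s_t-\langle\theta_t,\Psi_{t-1}\rangle|=O(\mu)$, summing over epochs yields

$$\sum_{t<T}\phi_t(\lambda_t,b_t)\ge\sum_{t<T}f_t(\lambda_t,\theta_t)-O(\sqrt T).$$

Over at most $n$ steps, projected ascent from $0$ with supergradients bounded by $M$ loses at most $\|\theta\|^2/(2\mu)+\mu nM^2/2$ against any fixed point $\theta$ of its domain [14]. Applying this to both updates gives, for each fixed $\theta$,

$$\bar R_T-2\bar g_T^+\ge\frac1T\sum_{t<T}f_t(\lambda_t,\theta)-O(T^{-1/2}).\tag{8}$$

*Step 3: a comparator.* Fix $\varepsilon>0$. The expected value of a path is concave in the path, and it is convex and continuous in $\lambda\in[0,2]$. By the minimax theorem, for each $n$ there is an adapted path $(x_j,b_j)$ with

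$$\frac1n\mathbb E\sum_{j<n}\phi_j(\lambda,b_j)\ge\min D-\varepsilon\quad\text{for all }\lambda\in[0,2].$$

Define the stationary adapted processes

$$\bar x_t=\frac1n\sum_{j<n}x_j\circ\tau^{t-j}\in[0,C],\qquad\bar b_t=\frac1n\sum_{j<n}b_j\circ\tau^{t-j}\in\mathcal B.$$

They satisfy $|\bar x_{t+1}-\bar x_t-\bar b_t|\le C/n$. For large $n$, concavity gives $\mathbb EF_0(\lambda,\bar x_0,\bar x_1)\ge\min D-2\varepsilon$.

By martingale convergence, $\bar x_1$ is an $L^1$ limit of functions of finitely many inputs. The Gaussian reproducing kernel space is dense in $L^1$ of every Borel probability measure on Euclidean space [15, Thm. 4.63]. So there is a $\theta$, with one nonzero component, such that for all large $t$ the sequence $f_t(\cdot,\theta)$ is stationary and $\mathbb Ef_t(\lambda,\theta)\ge\min D-3\varepsilon$ on $[0,2]$.

*Step 4: conclusion.* The functions $f_t(\cdot,\theta)$ are uniformly bounded and Lipschitz, and $(\lambda_t)_{t\le T}$ has total variation $O(\sqrt T)$. For fixed $j$, the sum in (8) is thus at least $\sum_{t<T}Z_t-O(\sqrt T)$, where

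$$Z_t=\min_{\lambda\in[0,2]}\frac1j\sum_{i<j}f_{t+i}(\lambda,\theta).$$

The ergodic theorem, applied on finite grids of $\lambda$, gives $\liminf_j\mathbb EZ_t\ge\min D-3\varepsilon$ for large $t$. Applying it also to $Z_t$ and letting $\varepsilon\to0$, we find

$$\liminf_T(\bar R_T-2\bar g_T^+)\ge\min D\quad\text{a.s.}$$

Together with (7) at $\lambda^{\rm on}\le1$, this forces $\bar g_T^+\to0$ and $\bar R_T\to\min D$. By (7), no feasible causal schedule does better.

The same four steps prove the offline claim, using $\mathcal F^{\rm off}_t$ and the two-sided strings $(\xi_{t-r},\dots,\xi_{t+r})$. ∎

### 3.4. Performance Guarantees

By Lemma 4, the gap of KSOC equals $\Gamma(C)$. At each capacity it is no larger than the gap of any feasible causal scheme, including SGOC. Writing $\Gamma(\lambda,C)=\epsilon^{\rm on}-\epsilon^{\rm off}$, we have

$$\Gamma(\lambda^{\rm off},C)\le\Gamma(C)\le\Gamma(\lambda^{\rm on},C).\tag{9}$$

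The next lemma is the key step. At levels with very small drift, the online and offline losses nearly cancel. At levels with large drift, thin safety zones remove almost all of the loss. Only the levels in between matter.

**Lemma 5** *Assume (A2). For $\lambda\in[0,1]$, $1\le w\le C/4$ and $0<\delta<\min\{P_b^{\max},-P_b^{\min}\}$,*

$$\Gamma(\lambda,C)\lesssim w^{-\gamma}(\delta w^\gamma)^{1-qH}+C^{-\gamma}\int_{\{|m|\le\delta\}}\Big(\frac wC+\min\{1,C^\gamma|m(u)|\}\Big)du.\tag{10}$$

*Proof.* Choose $u^\delta\ge u^*$ with $\delta\in\partial d(u^\delta)$. Let $y_t^\uparrow$ be a fixed convex combination of the extreme maximizers at $u^\delta$, with mean $\delta$. Define $y_t^\downarrow$ in the same way, with mean $-\delta$. Then $y_t^\downarrow\le y_t^*\le y_t^\uparrow$. Consider the causal rule

$$x_{t+1}=\Pi_{[0,C]}\,\Pi_{[x_t+y_t^\downarrow,\;x_t+y_t^\uparrow]}\,\Pi_{[w,C-w]}(x_t+y_t^*),$$

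which obeys (1). If $x_t+y_t^*\ge w$, then $w\le x_{t+1}\le x_t+y_t^*$. Otherwise $x_{t+1}=\max\{0,\min\{w,x_t+y_t^\uparrow\}\}$. These facts and their mirror images give the following.

- Relative to $y^*$, raised slots end at or below $w$, and lowered slots end at or above $C-w$.
- Relative to $y^\uparrow$, raised slots end at $0$, and lowered slots end at or above $w$.

We bound the levels above $u^*$ in (4); those below are symmetric. For $u>u^\delta$ we have $y_t(u)\ge y_t^\uparrow$. By Lemma 2(b), the loss rate at such a level is at most $L(y^\uparrow,w)$. Lemma 3(a) bounds this by the first term of (10).

For $u^*<u<u^\delta$ we have $0\le m(u)\le\delta$, and the loss rate is at most $L(y^*,C-2w)$. By (6), the offline scheduler loses $L(y(u),C)$ at the same level. Convexity in $c$ gives

$$L(y^*,C-2w)-L(y^*,C)\le\frac{4w}CL(y^*,C/2).$$

By (2) and (5),

$$L(y^*,C)-L(y(u),C)\le\min\{m(u),L(y^*,C)\}.$$

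Add these bounds, apply Lemma 3(a), and integrate over $u$. ∎

We can now prove the main result.

**Theorem 1** *Under (A1) and (A2), KSOC is feasible, and its gap to offline scheduling satisfies the following.*

*(i) $\Gamma(C)=o(C^{-\gamma})$ as $C\to\infty$.*

*(ii) For Lebesgue-almost every budget $G^{\max}$ for which (A1) holds,*

$$\int_{C_0}^NC^{\gamma-1}\Gamma(C)\,dC=o(\log\log N).$$

*(iii) Suppose also that (A3) holds and that (A2) holds for all large $q$. Then $\Gamma(C)=O(C^{-\gamma-(1-H)+\varepsilon})$ for every $\varepsilon>0$. If moreover $W=0$ near $\lambda^*$, then $\Gamma(C)=O(C^{-2\gamma+\varepsilon})$.*

*In particular, every i.i.d. law satisfying (A1) has $\Gamma(C)=o(1/C)$, and $\int_{C_0}^N\Gamma(C)\,dC=o(\log\log N)$ for almost every such budget.*

*Proof.* Fix $r\ge1$ with $(r-\gamma)(qH-1)\ge1+\gamma$. In (10), take $w=C/k$ and $\delta=k^rC^{-\gamma}$, where $4\le k\le\log^2C$ and $C$ is large. Using (3), we obtain for all $\lambda,\lambda'\in[0,1]$

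$$C^\gamma\Gamma(\lambda,C)\lesssim\frac1k+|\lambda-\lambda'|+\big|\{u:k^{-1}<C^\gamma|m(\lambda',u)|\le k^r\}\big|.\tag{11}$$

(i) Take any sequence $C\to\infty$, and pass to a subsequence along which $\lambda^{\rm on}$ converges to some $\lambda'$. For fixed $k$, the set in (11) is contained in $\{0<|m(\lambda',\cdot)|\le k^rC^{-\gamma}\}$. These subsets of $[0,1]$ decrease to the empty set. By (9), $\limsup C^\gamma\Gamma(C)\lesssim1/k$, and $k$ is arbitrary.

(ii) By (6), Lemma 3(a) and (11), we have $0\le\epsilon^{\rm off}\le\epsilon^{\rm on}\lesssim C^{-\gamma}$ for large $C$, uniformly in $\lambda$. Hence, for both choices of $\circ$,

$$\tilde D(\lambda^\circ)\le\min_{[0,1]}\tilde D+O(C^{-\gamma}).\tag{12}$$

The budget enters $\tilde D$ only through the term $\lambda G^{\max}$. So $\tilde R(G^{\max}):=\min_{[0,1]}\tilde D$ is concave and Lipschitz in the budget, and it is twice differentiable almost everywhere. At such a budget $G$, put $\lambda^*=\tilde R'(G)$. For some $M<\infty$ and all real $s$,

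$$\tilde D(\lambda)\ge\tilde R(G+s)-\lambda s\ge\tilde R(G)+(\lambda^*-\lambda)s-Ms^2.$$

Optimizing over $s$ and using (12) gives $|\lambda^{\rm on}-\lambda^*|=O(C^{-\gamma/2})$.

Now put $v=\log C$, $k=v^2$, $\lambda=\lambda^{\rm on}$ and $\lambda'=\lambda^*$ in (11), and integrate over $v\le\log N$. The first two terms have bounded integrals. A level $u$ contributes to the third only if $m(\lambda^*,u)\ne0$ and

$$\big|\gamma v+\log|m(\lambda^*,u)|\big|\le2r\log v.$$

For each $u$, the set of such $v$ is bounded. Its part below $\log N$ has measure at most $4r\gamma^{-1}\log\log N$, uniformly in $u$. Divide by $\log\log N$, and apply Fubini's theorem and dominated convergence.

(iii) By (12), $\lambda^{\rm on}\to\lambda^*$. Assumption (A3) gives $|\{0<|m|\le\delta\}|=O(\delta)$ as $\delta\to0$, uniformly near $\lambda^*$. In (10), take $w=C^H$ and $\delta=C^{H-1+\varepsilon}$, with $\varepsilon$ small and $q$ large. If $W=0$ near $\lambda^*$, then also $|\{|m|\le\delta\}|=O(\delta)$, and we take $w=C/4$ and $\delta=C^{-\gamma+\varepsilon}$. ∎

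Since $\int^NdC/(C\log C)\sim\log\log N$, part (ii) says that the i.i.d. gap is smaller than $1/(C\log C)$ on average over capacities.

Exact constants and converses require a two-sided estimate of $\epsilon^{\rm on}$. Put

$$\Delta_\epsilon(u)=d(u)-d(u^*)+\epsilon,\qquad A(\epsilon)=\frac{\sigma^2}2\int_0^1\frac{du}{\Delta_\epsilon(u)},\qquad l(\epsilon)=\log(1+1/\epsilon).$$

**Lemma 6** *Let the inputs be i.i.d., $\lambda\in[0,1]$ and $0<\epsilon\le1$. If $C\ge A(\epsilon)+6l(\epsilon)$, then $\epsilon^{\rm on}\le\epsilon$. If $C\le A(\epsilon)-60l(\epsilon)$, then $\epsilon^{\rm on}\ge\epsilon$.*

*Proof.* If $\sigma=0$, an idle battery has no loss and the second claim is vacuous. Assume $\sigma>0$. We will use $\int_0^1|m|/\Delta_\epsilon\,du\le2l(\epsilon)$.

*Upper bound.* Define

$$a(u)=\int_u^1\frac{\sigma^2/2+3|m(s)|}{\Delta_\epsilon(s)}\,ds,$$

so that $a(0)\le C$. Let $v=a^{-1}$, extended by $1$ on the left and by $0$ on the right, and let $V'=v$.

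At state $x$, let $x'$ be the point of $[x-1,x+1]$ nearest to $a(u^*)$, and put $u'=v(x')$. Choose $X=y_t^*$ if $u'=u^*$, and $X=y_t(u')$ otherwise. Since $(v(x)-u')\mathbb EX\ge0$,

$$\mathbb E[\phi_t(X)+v(x)X]\ge d(u').$$

Consider $s\in[x-1,x+1]$ with $v'(s)\neq0$. Put $M=|m(v(s))|$ and $z=2M/(\sigma^2/2+3M)$. The price $u'$ lies between $u^*$ and $v(s)$. Therefore $|\mathbb EX|\le M$, and (2) gives $\mathbb EX^2\le\sigma^2+2M$.

Between $x'$ and $s$, the function $\log\Delta_\epsilon(v(\cdot))$ has slope at most $z/2$ in absolute value. As $|s-x'|\le2$, we get for almost every such $s$

$$\tfrac12\,\mathbb EX^2\,|v'(s)|\le(1-z)e^z\Delta_\epsilon(u')\le\Delta_\epsilon(u').$$

Taylor's formula now gives

$$\mathbb E[\phi_t(X)+V(x+X)-V(x)]\ge d(u')-\Delta_\epsilon(u')=\tilde D-\epsilon.$$

Clipping $x+X$ to $[0,C]$ cannot decrease the left side. Indeed, $\phi_t$ has slopes in $[-1,0]$, while $V$ has slope $1$ below $0$ and slope $0$ above $C$. Telescoping proves the first claim.

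*Lower bound.* Use the coordinate $z(u)=\frac{\sigma^2}2\int_u^1ds/\Delta_\epsilon(s)\in[0,A]$, and put $\nu(z)=2|m(u(z))|/\sigma^2$. Then $\nu$ is quasiconvex, $\nu=|d\log\Delta_\epsilon/dz|$ almost everywhere, and $\int\nu\,dz\le2l(\epsilon)$.

On $[5,A-5]$ let $\bar\nu(z)=\max\{\nu(z-5),\nu(z+5)\}$. This is the supremum of $\nu$ within distance $5$ of $z$. On the interval $\{\bar\nu\le1/8\}$, define a new coordinate by $dx=(1-4\bar\nu)\,dz$. Its range has length at least

$$\int_5^{A-5}(1-8\bar\nu)\,dz\ge A-10-32l(\epsilon)>C+2.$$

Translate the range so that it contains $[-1,C+1]$. Set $v(x)=u(z(x))$ and $V'=v$.

Fix $x\in[0,C]$ and put $M=\max\{\nu(z(x)-3),\nu(z(x)+3)\}\le1/8$. For $|s-x|\le1$ we have $|z(s)-z(x)|\le2$ and $\bar\nu(z(s))\ge M$. Thus, almost everywhere on this window,

$$|v'(s)|\ge\frac{2e^{-2M}\Delta_\epsilon(v(x))}{\sigma^2(1-4M)}.$$

Let $X$ maximize $\phi_t(b)+V(x+b)$ on $\mathcal B$. Then $X$ also maximizes $\phi_t(b)+v(x+X)b$, so it lies between the responses at the two prices $u(z(x)\pm3)$. By (2), $\mathbb E|X-y_t^*|\le\sigma^2M$, and hence $\mathbb EX^2\ge\sigma^2(1-2M)$. Since $(1-2M)e^{-2M}\ge1-4M$,

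$$\mathbb E[\phi_t(X)+V(x+X)-V(x)]\le d(v(x))-\Delta_\epsilon(v(x))=\tilde D-\epsilon.$$

Telescoping along any causal path proves the second claim. ∎

**Theorem 2** *Let the inputs be i.i.d. and satisfy (A1) and (A3). Evaluate $\sigma$ and $W$ at $\lambda^*$ in the formulas below.*

*(a) If $W=0$ near $\lambda^*$, then*

$$\Gamma(C)\sim\frac{\pi^2\sigma^4}{12}\Big(\frac1{h_+}+\frac1{h_-}+\frac3{\sqrt{h_+h_-}}\Big)C^{-2}.$$

*(b) If $W(\lambda^*)>0$, then*

$$\Gamma(C)\sim\frac{\pi\sigma^3\sqrt W}4\Big(\frac1{\sqrt{h_+}}+\frac1{\sqrt{h_-}}\Big)C^{-3/2}.$$

*Proof.* By (9) and (12), it suffices to evaluate $\Gamma(\lambda,C)$ as $(\lambda,C)\to(\lambda^*,\infty)$.

By Lemma 1, the endpoints $u_\pm(\lambda)$ are continuous. For fixed $s>0$ and $\lambda$ near $\lambda^*$, the same lemma places $y_t^*(\lambda)$ between the two responses $y_t(\lambda^*,u_\pm(\lambda^*)\pm s)$. Their means differ by $O(s)$, so $\sigma(\lambda)\to\sigma$. Also, (A3) and monotonicity give $|m(\lambda,u_\pm(\lambda)\pm s)|\ge c_1s$ for $s\le1$, with $c_1>0$ uniform near $\lambda^*$. This justifies both uses of dominated convergence below.

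Consider (6). For $u_-<u<u_+$ we have $y(u)=y^*$ a.s., and Lemma 3(b) applies. Outside this interval, substitute $u=u_\pm\pm s/C$ and use Lemma 3(c). Expanding the equation for $\rho$ gives $\rho\sim2|m|/\sigma^2$, and $\rho\ge|m|$ provides domination. Since

$$\int_0^\infty\frac{hs\,ds}{e^{2hs/\sigma^2}-1}=\frac{\pi^2\sigma^4}{24h},$$

we obtain

$$\epsilon^{\rm off}=\frac{\sigma(\lambda)^2W(\lambda)}{2C}+O\Big(\frac{W(\lambda)}{C^2}\Big)+\frac{\pi^2\sigma^4(h_+^{-1}+h_-^{-1})+o(1)}{24C^2}.\tag{13}$$

Next put $\kappa=h_+^{-1/2}+h_-^{-1/2}$. The substitution $u=u_\pm\pm s\sqrt\epsilon$ gives, as $(\lambda,\epsilon)\to(\lambda^*,0)$,

$$A(\epsilon)=\frac{\sigma(\lambda)^2W(\lambda)}{2\epsilon}+\frac{\pi\sigma^2\kappa+o(1)}{2\sqrt{2\epsilon}}.$$

Lemma 6 then shows that $\epsilon^{\rm on}>0$. By continuity in $\epsilon$, it also gives $|C-A(\epsilon^{\rm on})|\le60l(\epsilon^{\rm on})$. Since $\epsilon^{\rm on}\to0$,

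$$\epsilon^{\rm on}=\frac{\sigma(\lambda)^2W(\lambda)}{2C}+\frac{(\pi\sigma^2\kappa+o(1))\sqrt{\epsilon^{\rm on}}}{2\sqrt2\,C}.\tag{14}$$

In case (a), this gives $\epsilon^{\rm on}\sim\pi^2\sigma^4\kappa^2/(8C^2)$, and we subtract (13). In case (b), it gives $\epsilon^{\rm on}\sim\sigma^2W/(2C)$. The first terms of (13) and (14) cancel, and the last term of (14) is the stated expression. ∎

In case (b), (13) shows that the relaxed optimum exceeds $R^*(C)$ by order $1/C$. No comparison with the relaxation can therefore prove Theorem 1(i).

It remains to show that the general bounds are sharp.

**Theorem 3** *Let $\eta(N)>0$ tend to zero. There is a bounded i.i.d. law such that, for every $G^{\max}\in[3/4,1]$, (A1) holds with $C_0=0$, and there are arbitrarily large $N$ with*

$$\Gamma(N)\ge\frac{\eta(N)}N\qquad\text{and}\qquad\int_0^N\Gamma(C)\,dC\ge\eta(N)\log\log N.$$

*Proof.* Take a fixed scalar channel and

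$$R_t(p)=\tfrac14\log(1+p),\quad\bar p=P_c=1,\quad E_t=0,\quad\mathcal B=[-1,1],\quad\alpha_t=2\beta_t\in[\tfrac12,1].\tag{15}$$

Let $\alpha_t$ have a continuous law symmetric about $3/4$. Idling is feasible. The BS never sells, so $b$ enters $\phi_t$ only through $-\lambda\alpha_tb$. Hence $\Gamma(\lambda,C)=\lambda\Gamma(1,C)$.

The right derivative of $\tilde D$ at $0$ is $G^{\max}-3/2+\mathbb E|\alpha_t-3/4|<0$. By (12), $\lambda^{\rm off}$ stays bounded away from $0$ for large $C$. By (9), it suffices to bound $\Gamma(1,C)$ from below.

At $\lambda=1$ the responses are $\pm1$, so $\sigma=1$. We specify the price law by $m(3/4\pm s)=\pm\chi(s)$. Let $\chi$ be continuous with $\chi(1/4)=1$, and put $\ell_j=2^{-j-2}$ for $j\ge1$. On $[\ell_j,2\ell_j]$, let $\log\chi$ be affine, with total increase $J_j$. Set $J_j=0$ for even $j$. For odd $j$, choose $J_j$ recursively, large enough in terms of $j$ and the earlier choices for the estimates below.

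For steps $\pm1$, the root in Lemma 3(c) is $\rho=\log\frac{1+m}{1-m}\ge2m$. Put $\Delta(s)=\int_0^s\chi$ and $\zeta(z)=2z/(e^{2z}-1)\le\min\{1,1/z\}$. Then

$$C\epsilon^{\rm off}\le\int_0^{1/4}\zeta(C\chi(s))\,ds,\qquad A(\epsilon)\ge\int_0^{1/4}\frac{ds}{\Delta(s)+\epsilon}.\tag{16}$$

*Even $j$.* Write $\ell=\ell_j$ and take $C=1/\chi(\ell)$. By (16),

$$C\epsilon^{\rm off}\le\ell+\ell\zeta(1)+2\ell/J_{j-1}+e^{-J_{j-1}}\le1.4\ell.$$

Since $J_{j+1}$ is large, $C\Delta(\ell)\le0.1\ell$. For $\epsilon=1.5\ell/C$ this gives

$$A(\epsilon)\ge C\Big(\frac1{1.6}+\log\frac{2.6}{1.6}\Big)>1.1C.$$

As $J_{j-1}$ is large, $0.1C\ge60l(\epsilon)$. Lemma 6 yields $C\Gamma(1,C)\ge\ell/10$.

*Odd $j$.* Write $\ell=\ell_j$, $J=J_j$ and $k=J/\ell$. For $s_0\in[5\ell/4,3\ell/2]$, take $C=1/\chi(s_0)\ge e^{J/2}$. Then $C\chi(s)=e^{k(s-s_0)}$ on $[\ell,2\ell]$, so

$$C\epsilon^{\rm off}\le s_0+1/k+e^{-J/2}\le s_0+2/k.$$

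Put $\epsilon=(s_0+\frac{\log J}{2k})/C$ and $s_1=s_0+\frac{\log J}k\le2\ell$. We have

$$\frac1\epsilon\int_0^{s_1}\Delta\le\frac C\ell\Big(2\ell^2\chi(\ell)+\frac{\chi(s_1)}{k^2}\Big)\le2\ell e^{-J/4}+\frac1k\le\frac2k.$$

Since $\epsilon/(\Delta+\epsilon)\ge1-\Delta/\epsilon$, (16) gives $\epsilon A(\epsilon)\ge s_1-2/k$. Thus $A(\epsilon)-C\ge C/(2J)\ge60l(\epsilon)$. Lemma 6 yields $C\Gamma(1,C)\ge(\log J)/(4k)$. As $s_0$ varies, $\log C$ covers an interval of length $k\ell/4$.

For odd $j$, let $N_j=1/\chi(\ell_j)$, so that $\log N_j\le2J_j$. This is the capacity used above for the even index $j+1$. The two cases give

$$N_j\Gamma(1,N_j)\ge\frac{\ell_j}{20},\qquad\int_{e^{J_j/2}}^{N_j}\Gamma(1,C)\,dC\ge\frac{\ell_j}{32}\log\log N_j.$$

Finally, take $J_j$ large enough that $\eta(N_j)\le\ell_j^2$. Since $\ell_j\to0$, both claims hold at $N_j$ for all large odd $j$. ∎

## 4. NUMERICAL RESULTS

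The following values are evaluations of the formulas above, not simulations. Take system (15) with $G^{\max}=1$. The bound $\underline\mu M$ of [1] then equals $5.5/(C-4)$, whatever the price law.

If $\alpha_t$ is uniform on $[1/2,1]$, then $\lambda^*\approx0.2205$, $\sigma=1$, $W=0$ and $h_\pm=4/\lambda^*$. Theorem 2(a) gives

$$\Gamma(C)\sim\frac{5\pi^2\lambda^*}{48}\,C^{-2}\approx0.227\,C^{-2}.$$

If $\alpha_t$ is uniform on $[1/2,5/8]\cup[7/8,1]$, then $\lambda^*=1/5$, $\sigma=1$, $W=1/20$ and $h_\pm=40$. Every feasible schedule, online or offline, falls short of the relaxed optimum by at least $1/(40(C+1))$. Nevertheless, Theorem 2(b) gives

$$\Gamma(C)\sim\frac{\pi}{40\sqrt2}\,C^{-3/2}\approx0.056\,C^{-3/2}.$$

## 5. CONCLUSIONS

An exact formula for the offline loss allowed the losses shared by online and offline scheduling to be cancelled. For bounded i.i.d. inputs and a causally attainable budget, this reduces the $O(1/C)$ gap of [1] to $o(1/C)$, which is the best rate valid for every law. Under local regularity conditions it also gives the exact leading term.

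Three limitations remain. The little-$o$ bounds hold for each fixed law, not uniformly over laws. The converses are proved only for i.i.d. inputs. KSOC also stores its history, and no rate of convergence in time is claimed for it.
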